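\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,enumerate}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\nm}{\mathrel{|\mkern-8.5mu\sim}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\nmW}{\nm_{\W}}
\newcommand{\dep}[1]{\mathord{=}(#1)}
\newcommand{\mods}[1]{\llbracket #1\rrbracket}
\newcommand{\PDL}{\textsf{PDL}}
\newcommand{\TPL}{\textsf{TPL}}
\newcommand{\runin}[1]{\par\smallskip\noindent\textbf{#1}}

\title{On the Characterisation of System~P in Preferential\\
Propositional Dependence Logic: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Sauerwald, Meier and Kontinen. Over a finite set of variables, their theorem characterises in two ways the preferential models for propositional dependence logic whose entailment satisfies System~P. The known proof of necessity builds a counterexample to the rule (Or) from formulas that bound the cardinality of a team. We replace this construction by a direct application of (Or) to the disjunction that describes a team, with a single constancy atom as the conclusion. We also show that, among the fragments that contain propositional logic and are closed under conjunction and disjunction, the theorem holds exactly for those that can express all constancy atoms.
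\end{abstract}

\section{Introduction}

In the approach to non-monotonic reasoning of \citet*{KLM}, abbreviated KLM, an entailment $\varphi\nm\psi$ means that $\psi$ is true in the most preferred models of $\varphi$. Over classical propositional logic, every such relation obeys the rules of System~P. One of them is the rule (Or), which passes from $\varphi\nm\gamma$ and $\psi\nm\gamma$ to $\varphi\lor\psi\nm\gamma$. In dependence logic \citep{V07} and its propositional version \PDL{} \citep{YV16}, formulas are evaluated on sets of valuations, called teams. A team can satisfy a disjunction without satisfying either disjunct, and so (Or) can fail.

\citet*{SMK}, abbreviated SMK, determine when it holds. Over a finite set of variables, they show that System~P is equivalent to each of two properties of a preferential model. Property \eqref{tri} says that every state whose team has at least two elements lies above a state labelled by a proper subteam. Property \eqref{star} says that every minimal model of a disjunction is a minimal model of a disjunct. The theorem first appeared in \citet{SK24}, with the same plan of proof, in a setting where the labels are exactly the non-empty teams. Later work by \citet*{KMS26} concerns representation theorems for the weaker System~C. We know of no other proof of the characterisation.

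\runin{Motivation.}
The substantial direction is that (Or) implies \eqref{tri}. SMK argue by contradiction. They take a team $X$ at which \eqref{tri} fails and write $|X|=l+k$ with $1\le l\le k$. Then they use the formulas
\[
\Theta_X\land(\underbrace{\delta\lor\dots\lor\delta}_{m\text{ times}})
\qquad\text{for } m=l,k,\qquad\text{where } \delta=\bigwedge_{p}\dep{p}.
\]
Here $\Theta_X$ is the disjunction of the descriptions of the valuations in $X$, and $\dep{p}$ says that $p$ is constant. One has to check that these formulas define the subteams of $X$ with at most $m$ elements, that the first entails the second, and that $X$ is a minimal model of their disjunction.

No counting is needed. Each disjunct of $\Theta_X$ entails $\dep{p}$, so (Or) gives
\[
\Theta_X\nm\dep{p}.
\]
If $p$ is chosen so that it is not constant on $X$, then the most preferred subteams of $X$ are proper subteams, and \eqref{tri} follows.

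\runin{Contributions.}
Throughout, the set of variables is finite, as it is for SMK.
\begin{itemize}
\item{[\emph{Short Proof.}]}
We prove the full theorem by one cycle of three implications (Theorem~\ref{main}). The proof needs neither the cardinality formulas nor the splitting lemma and the separate implication from \eqref{star} to \eqref{tri} (SMK, Lemmas~18 and~19).\footnote{Numbers of cited statements refer to the arXiv versions.} It covers infinite models, repeated labels and the empty team without case distinctions.
\item{[\emph{Role of Constancy Atoms.}]}
For a fragment of \PDL{} that contains propositional logic and is closed under $\land$ and $\lor$, the theorem holds if and only if the fragment expresses all constancy atoms (Proposition~\ref{fragments}).
\end{itemize}
The new part of the proof is the step from (Or) to \eqref{tri}. The other two implications follow the ideas of SMK, and the verification of System~C is the standard argument that goes back to KLM. The formula $\Theta_X$ is taken from \citet{YV16}. That a constancy atom can witness a failure of (Or) was observed for particular entailment relations by \citet[Proposition~13]{SK24} and by SMK (Section~6). Our point is that a constancy atom does so in every model that violates \eqref{tri}.

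Sections~\ref{sec:prelim} and~\ref{sec:pref} fix the notions from team semantics and preferential reasoning. Section~\ref{sec:main} contains the proof. Section~\ref{sec:frag}, on which the proof does not depend, treats fragments, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\runin{Propositional Dependence Logic.}
Fix a finite non-empty set $N$ of variables. The formulas of \PDL{} are given by
\[
\varphi::= p\mid\neg p\mid\bot\mid\top\mid\dep{\vec a,p}\mid\varphi\land\varphi\mid\varphi\lor\varphi,
\]
where $p\in N$ and $\vec a$ is a finite sequence of variables from $N$. If $\vec a$ is empty, the dependence atom $\dep{\vec a,p}$ is written $\dep{p}$ and called a \emph{constancy atom}. The fragment without dependence atoms is denoted by \TPL. A \emph{team} is a set of valuations $v\colon N\to\{0,1\}$.

\begin{definition}[Team semantics]
Every team $X$ satisfies $\top$, and only the empty team satisfies $\bot$. The remaining clauses are:
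\begin{align*}
X&\models p &&\text{if $v(p)=1$ for all $v\in X$,}\\
X&\models\neg p &&\text{if $v(p)=0$ for all $v\in X$,}\\
X&\models\dep{\vec a,p} &&\text{if any two members of $X$ that agree on $\vec a$ agree on $p$,}\\
X&\models\varphi\land\psi &&\text{if $X\models\varphi$ and $X\models\psi$,}\\
X&\models\varphi\lor\psi &&\text{if $X=Y\cup Z$ for some teams $Y\models\varphi$ and $Z\models\psi$.}
\end{align*}
\end{definition}

Let $\mods{\varphi}$ be the set of teams that satisfy $\varphi$. We write $\varphi\models\psi$ for $\mods{\varphi}\subseteq\mods{\psi}$, and $\varphi\equiv\psi$ for $\mods{\varphi}=\mods{\psi}$.

\runin{Standard Facts.}
We recall three facts \citep[see][]{YV16}. The empty team satisfies every formula (\emph{empty team property}), and if $X\models\varphi$ and $X'\subseteq X$, then $X'\models\varphi$ (\emph{downward closure}). Both follow by induction on formulas. The only case that is not immediate is disjunction, where one uses $\emptyset=\emptyset\cup\emptyset$ and intersects the two parts of $X$ with $X'$, respectively.

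For a valuation $v$, let $\theta_v$ be the conjunction of all literals over $N$ that are true under $v$. For a team $X$, let $\Theta_X=\bigvee_{v\in X}\theta_v$, with $\Theta_\emptyset=\bot$. The models of $\theta_v$ are $\emptyset$ and $\{v\}$. Hence the clause for disjunction gives the third fact:
\begin{equation}\label{theta}
Y\models\Theta_X\quad\text{if and only if}\quad Y\subseteq X.
\end{equation}

\section{Background on Preferential Entailment}\label{sec:pref}

\begin{definition}[KLM, SMK]
Let $\W=\langle\mathcal S,\ell,\prec\rangle$ consist of a set $\mathcal S$ of states, a map $\ell$ from states to teams, and a strict partial order $\prec$ on $\mathcal S$. Put
\[
S(\varphi)=\{s\in\mathcal S\mid\ell(s)\models\varphi\},\qquad
M(\varphi)=\{s\in S(\varphi)\mid\text{no $s'\in S(\varphi)$ has $s'\prec s$}\}.
\]
We call $\W$ a \emph{preferential model} if it is \emph{smooth}: for every formula $\varphi$ and every $s\in S(\varphi)\setminus M(\varphi)$, there is an $s'\in M(\varphi)$ with $s'\prec s$. The set of minimal models of $\varphi$ is $\min(\mods{\varphi},\prec)=\{\ell(s)\mid s\in M(\varphi)\}$, and
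\[
\varphi\nmW\psi\quad\text{if}\quad\min(\mods{\varphi},\prec)\subseteq\mods{\psi}.
\]
\end{definition}

Thus $\varphi\nmW\psi$ says that $M(\varphi)\subseteq S(\psi)$. A minimal element of a set is minimal in every subset that contains it, so
\begin{equation}\label{restrict}
S(\varphi)\subseteq S(\chi)\quad\text{implies}\quad M(\chi)\cap S(\varphi)\subseteq M(\varphi).
\end{equation}

\section{On the Characterisation of System~P}\label{sec:main}

\emph{System~P} consists of the six rules below, and \emph{System~C} consists of all of them except (Or).
\begin{gather*}
\frac{}{\varphi\nm\varphi}\ \text{(Ref)}\qquad
\frac{\varphi\equiv\psi\quad\varphi\nm\gamma}{\psi\nm\gamma}\ \text{(LLE)}\qquad
\frac{\varphi\models\psi\quad\gamma\nm\varphi}{\gamma\nm\psi}\ \text{(RW)}\\[1ex]
\frac{\varphi\land\psi\nm\gamma\quad\varphi\nm\psi}{\varphi\nm\gamma}\ \text{(Cut)}\qquad
\frac{\varphi\nm\psi\quad\varphi\nm\gamma}{\varphi\land\psi\nm\gamma}\ \text{(CM)}\qquad
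\frac{\varphi\nm\gamma\quad\psi\nm\gamma}{\varphi\lor\psi\nm\gamma}\ \text{(Or)}
\end{gather*}

\runin{System~C.}
The following fact is known (SMK, Proposition~12). We include the argument to keep the paper self-contained.

\begin{proposition}\label{systemC}
For every preferential model $\W$, the relation $\nmW$ satisfies System~C.
\end{proposition}
\begin{proof}
(Ref), (LLE) and (RW) are immediate from the definition of $\nmW$. For (Cut) and (CM), it suffices to show that $\varphi\nmW\psi$ implies $M(\varphi)=M(\varphi\land\psi)$. The hypothesis gives $M(\varphi)\subseteq S(\varphi\land\psi)\subseteq S(\varphi)$, so $M(\varphi)\subseteq M(\varphi\land\psi)$ by~\eqref{restrict}. By smoothness, every state in $S(\varphi\land\psi)\setminus M(\varphi)$ lies above a state in $M(\varphi)$, and hence is not minimal in $S(\varphi\land\psi)$.
\end{proof}

\runin{System~P.}
The two properties considered by SMK are the following.
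\begin{gather}
\text{For every state $s$ with $|\ell(s)|>1$, there is a state $s'\prec s$ with $\ell(s')\subsetneq\ell(s)$.}\tag{$\triangle$}\label{tri}\\
\min(\mods{\varphi\lor\psi},\prec)\subseteq\min(\mods{\varphi},\prec)\cup\min(\mods{\psi},\prec).\tag{$\star$}\label{star}
\end{gather}

\begin{theorem}[SMK, Theorem~16]\label{main}
For every preferential model $\W$ for \PDL{} over the finite set $N$, these conditions are equivalent:
\begin{enumerate}[(i)]
\item $\nmW$ satisfies System~P.
\item $\W$ has property \eqref{tri}.
\item $\W$ has property \eqref{star} for all formulas $\varphi$ and $\psi$.
\end{enumerate}
\end{theorem}

\begin{proof}
[\emph{(i)$\Rightarrow$(ii).}]
Let $X=\ell(s)$ with $|X|>1$. Two members of $X$ differ on some variable $p$, so $X\not\models\dep{p}$. For each $v\in X$ we have $\theta_v\models\dep{p}$, and hence $\theta_v\nmW\dep{p}$. Repeated use of (Or) gives
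\[
\Theta_X\nmW\dep{p}.
\]
So the state $s$, which is in $S(\Theta_X)$ by~\eqref{theta}, is not in $M(\Theta_X)$. By smoothness, there is an $s'\in M(\Theta_X)$ with $s'\prec s$. The team $\ell(s')$ is contained in $X$ by~\eqref{theta}, and it differs from $X$ because it satisfies $\dep{p}$.

\smallskip\noindent[\emph{(ii)$\Rightarrow$(iii).}]
Let $s\in M(\varphi\lor\psi)$. Then $|\ell(s)|\le 1$, since otherwise \eqref{tri} and downward closure would give a state in $S(\varphi\lor\psi)$ below $s$. Write $\ell(s)=Y\cup Z$ with $Y\models\varphi$ and $Z\models\psi$. As $|\ell(s)|\le1$, one of the two parts, say $Y$, equals $\ell(s)$. So $s\in S(\varphi)$. The empty team property gives $S(\varphi)\subseteq S(\varphi\lor\psi)$, and so $s\in M(\varphi)$ by~\eqref{restrict}.

\smallskip\noindent[\emph{(iii)$\Rightarrow$(i).}]
If $\varphi\nmW\gamma$ and $\psi\nmW\gamma$, then the right side of \eqref{star} is contained in $\mods{\gamma}$, and hence so is the left side. This is (Or). The other rules hold by Proposition~\ref{systemC}.
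\end{proof}

\runin{A Note on the Assumptions.}
The proof uses no property of $\prec$ other than smoothness. In particular, the theorem remains true without transitivity, as in the asymmetric models of \citet{KMS26}. Moreover, System~P enters the first implication only through the entailments $\Theta_X\nmW\dep{p}$. This gives a criterion that mentions only the entailment relation.

\begin{corollary}\label{criterion}
Let $\W$ be a preferential model for \PDL{} over $N$. Then $\nmW$ satisfies System~P if and only if $\alpha\nmW\dep{p}$ for all \TPL-formulas $\alpha$ and all $p\in N$.
\end{corollary}
\begin{proof}
Under System~P, property \eqref{tri} and downward closure give $|\ell(s)|\le1$ for all $s\in M(\alpha)$, and such teams satisfy $\dep{p}$. Conversely, each $\Theta_X$ is a \TPL-formula, so the proof of (i)$\Rightarrow$(ii) yields \eqref{tri}, and Theorem~\ref{main} applies.
\end{proof}

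\section{Implications for Fragments of \PDL}\label{sec:frag}

SMK show by an example that the characterisation fails for \TPL. The only dependence atoms that our proof introduces are constancy atoms, and their absence turns out to be the exact reason.

By a \emph{fragment} we mean a set $\mathcal L$ of \PDL-formulas over $N$ that contains all \TPL-formulas and is closed under $\land$ and $\lor$. For preferential models for $\mathcal L$, the formulas in smoothness, in the rules and in \eqref{star} range over $\mathcal L$. The proof of Proposition~\ref{systemC} applies to every fragment.

\begin{proposition}\label{fragments}
Let $\mathcal L$ be a fragment. Conditions (i)--(iii) are equivalent for all preferential models for $\mathcal L$ if and only if each $\dep{p}$ with $p\in N$ is equivalent to a formula of $\mathcal L$.
\end{proposition}
\begin{proof}
If $\mathcal L$ expresses all constancy atoms, the proof of Theorem~\ref{main} applies with each $\dep{p}$ replaced by an equivalent formula of $\mathcal L$.

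Conversely, assume the equivalence and let $v\ne w$ be valuations. Take the teams $\{v\}$, $\{w\}$ and $\{v,w\}$ as states, each labelled by itself, with the empty order. This model violates \eqref{tri}, so it violates (Or). Hence there are $\varphi,\psi,\gamma\in\mathcal L$ such that every state that satisfies $\varphi$ or $\psi$ satisfies $\gamma$, while some state $Y$ satisfies $\varphi\lor\psi$ but not $\gamma$. By downward closure, each singleton subteam of $Y$ satisfies $\varphi$ or $\psi$, and thus $\gamma$. Therefore $Y=\{v,w\}$, and $\gamma$ holds in $\{v\}$ and in $\{w\}$ but not in $\{v,w\}$.

Let $Z$ be the team of all valuations other than $v$ and $w$, and put $\eta_{vw}=\gamma\lor\Theta_Z$. By \eqref{theta} and downward closure, a team $X$ satisfies $\eta_{vw}$ exactly when $X\cap\{v,w\}\models\gamma$, that is, when $\{v,w\}\not\subseteq X$. So $\dep{p}$ is equivalent to the conjunction of the formulas $\eta_{vw}$ over all pairs with $v(p)\ne w(p)$.
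\end{proof}

A \TPL-formula holds in a team whenever it holds in all singleton subteams \citep{YV16}. Hence \TPL{} expresses no constancy atom, and Proposition~\ref{fragments} recovers the failure of the characterisation for \TPL.

\section{Conclusion}\label{sec:concl}

Over a finite set of variables, the characterisation of System~P for preferential propositional dependence logic rests on one consequence of (Or), namely $\Theta_X\nm\dep{p}$. Smoothness turns this entailment into \eqref{tri}, and the rest follows because disjunction is classical on teams with at most one element. We have not addressed the question of SMK of which condition on models should replace \eqref{tri} and \eqref{star} for \TPL.

\end{document}
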